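# A short proof of the deviation bound for Generalized Pareto regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas, Heranval, Lopez and Thomas gave a finite sample deviation bound for Generalized Pareto regression trees, uniform in the threshold. Their argument combines Talagrand's inequality, a chaining bound of Einmahl and Mason, covering numbers and a truncation. We give an elementary proof that needs none of these tools. The Generalized Pareto score is a combination of monotone functions multiplied by two fixed weights, and the remaining suprema are removed by Lévy's reflection argument. The resulting bound is stronger: it holds at every level, has no polynomial term, and its constants are explicit.

**Key words:** Extreme value theory; Regression trees; Maximal inequalities; Generalized Pareto distribution.

## 1 Introduction

By the results of Balkema and de Haan [1] and Pickands [10], the excesses of a heavy tailed variable over a high threshold approximately follow a Generalized Pareto (GP) distribution. When covariates are available, one may partition their range with the CART algorithm of Breiman et al. [2] and fit a GP distribution in each cell. These GP regression trees were introduced in 2021 by Farkas, Lopez and Thomas [6].

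Their consistency was studied by Farkas, Heranval, Lopez and Thomas [5]. Let $T(u)$ be a tree with $K$ leaves fitted above the threshold $u$, let $T^*(u|T)$ be its population counterpart, and let $k_n$ be the expected number of exceedances of the lowest threshold. The main result of that paper, [5, Theorem 3.5], states that for $\beta$ above a fixed constant and $t\ge c_1K(\log k_n)/k_n$,

$$
\begin{aligned}
&\mathbb P\Big(\sup_{u_{\min}\le u\le u_{\max}}\|T(u)-T^*(u|T)\|_2^2\ge t\Big)\\
&\quad\le 2\left(\exp\Big(-\frac{\mathcal C_1k_nt}{K\beta^2(\log k_n)^2}\Big)+\exp\Big(-\frac{\mathcal C_2k_nt^{1/2}}{K^{1/2}\beta\log k_n}\Big)\right)+\frac{\mathcal C_3K}{k_n^{5/2}t^{3/2}}.
\end{aligned}
\tag{1.1}
$$

The difficulty is to control an unbounded score simultaneously over the parameter, the threshold and the data-dependent leaves. In [5] this is done with the inequalities of Talagrand [11] and of Einmahl and Mason [4]. We know of no other proof. In related work, Goix, Sabourin and Clémençon [8] obtained in 2015 a Vapnik–Chervonenkis inequality for rare events, which concerns indicator functions and also relies on chaining; see the survey [3]. Gnecco, Terefe and Engelke [7] proved consistency of a GP estimator based on random forests.

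In this paper, we prove (1.1) from first principles. The general devices are classical. Symmetrization, Lévy's inequality and the representation of a monotone function as an average of indicators can all be found in [12]. Iterating a maximal inequality over coordinates goes back to Wichura [13] and, for Lévy's inequality, to Paranjape and Park [9]. The final passage from the score to the estimator follows [5]. Our contribution is a decomposition of the GP score (Lemma A.3) which makes these devices sufficient.

Section 2 describes the estimator and compares the two proofs. Section 3 states the results, which are proved in Appendix A. Appendix B discusses the assumptions. Statement numbers and comparisons refer to the arXiv version of [5], the only one we have examined.

## 2 Regression trees for extreme value analysis

### 2.1 The GP likelihood

Let $(Y_i,\mathbf X_i)_{1\le i\le n}$ be independent copies of $(Y,\mathbf X)\in\mathbb R\times\mathbb R^d$. For $\theta=(\sigma,\gamma)$, the GP log-likelihood of an excess $z\ge0$ is

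$$\phi(z,\theta)=-\log\sigma-\Big(1+\frac1\gamma\Big)\log\Big(1+\frac{\gamma z}{\sigma}\Big).$$

With $b=\gamma/\sigma$ and $q=bz/(1+bz)$, its derivatives are

$$
\partial_\sigma\phi=-\frac1\sigma+\frac{1+\gamma}{\gamma\sigma}\,q,
\qquad
\partial_\gamma\phi=\frac1{\gamma^2}\log(1+bz)-\frac{1+\gamma}{\gamma^2}\,q.
\tag{2.1}
$$

The parameter ranges over $\Theta=[\sigma_{\min},\sigma_n]\times[\gamma_{\min},\gamma_{\max}]$, where $\sigma_{\min},\gamma_{\min}>0$ and only $\sigma_n$ depends on $n$.

### 2.2 From the tree to the estimator

A *box* is a product of $d$ intervals of any type. For each $u\in[u_{\min},u_{\max}]$, the leaves $\mathcal T_1,\dots,\mathcal T_K$ of the tree are boxes that partition the covariate space. They may depend on $u$ and on the sample in any way. Qualitative covariates are covered by coding them with the indicators of their modalities.

In the leaf $\mathcal T_\ell$, set

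$$
L_n^\ell(\theta,u)=\frac1{k_n}\sum_{i=1}^n\phi(Y_i-u,\theta)\mathbf 1_{Y_i>u}\mathbf 1_{\mathbf X_i\in\mathcal T_\ell},
\qquad
L^\ell(\theta,u)=\frac n{k_n}\mathbb E\big[\phi(Y-u,\theta)\mathbf 1_{Y>u}\mathbf 1_{\mathbf X\in\mathcal T_\ell}\big].
$$

The expectation is over $(Y,\mathbf X)$, with the leaf held fixed. Let $\widehat\theta_\ell(u)$ and $\theta^*_\ell(u)$ be maximizers over $\Theta$ of these two functions. The trees $T(u)$ and $T^*(u|T)$ take these respective values on $\mathcal T_\ell$. Writing $\mu$ for the law of $\mathbf X$, their distance is given by

$$
\|T(u)-T^*(u|T)\|_2^2=\sum_{\ell=1}^K\mu(\mathcal T_\ell)\,\|\widehat\theta_\ell(u)-\theta_\ell^*(u)\|_\infty^2 .
\tag{2.2}
$$

### 2.3 Comparison with the original proof

In [5], the score is truncated at $M_n=\beta\log k_n$. The bounded part is treated with the inequalities of [4, 11]. These require covering numbers, hence Lipschitz estimates in $\sigma$, $\gamma$ and $u$, and an entropy bound for the leaves. The unbounded part is treated by a third moment computation, which produces the last term of (1.1).

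Here, monotonicity removes the suprema over $\sigma$, $\gamma$ and $u$, leaving only half-lines and boxes. These are removed by $2d+1$ reflections. What remains is a single sum of independent real variables, which needs no truncation.

A plain union bound over a grid would not give the same result. It costs a factor $(\log k_n)^{1/2}$ on top of $M_n$, and so is informative only from $t\asymp K(\log k_n)^3/k_n$, whereas (1.1) is informative from $t\asymp K(\log k_n)^2/k_n$. The same loss appears to affect the proof of [5, Theorem A.3], where a factor $M_n$ is dropped from the bound on the Rademacher average. The reflection argument avoids it.

## 3 Main results

### 3.1 Notations and assumptions

Let $w=\gamma_{\max}/\sigma_{\min}$ and $\Phi(y)=1+\log(1+wy_+)$. This is the envelope of [5], up to a constant factor that we absorb in $\rho_0$ below.

**Assumption 3.1.** We have $u_{\min}\ge0$ and $\mathbb P(Y\ge u_{\min})=k_n/n$, with $k_n\ge2$.

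**Assumption 3.2.** There is $\rho_0>0$ such that $m=\mathbb E[\exp(\rho_0\Phi(Y))]$ is finite.

For $y>u\ge0$, the first two derivatives of $\phi(y-u,\cdot)$ are bounded on $\Theta$ by a multiple of $\Phi(y)$; see (2.1) and (B.1). Hence $L^\ell(\cdot,u)$ is twice continuously differentiable, and may be differentiated under the expectation. Define

$$
M^\ell_{\theta_1,\theta_2,\theta_3,\theta_4}(u)=
\begin{pmatrix}
\partial_\sigma^2L^\ell(\theta_1,u)&\partial_\gamma\partial_\sigma L^\ell(\theta_2,u)\\
\partial_\sigma\partial_\gamma L^\ell(\theta_3,u)&\partial_\gamma^2L^\ell(\theta_4,u)
\end{pmatrix}.
$$

The next two assumptions are made for every $u\in[u_{\min},u_{\max}]$ and every leaf.

**Assumption 3.3.** There is a constant $\mathfrak C_1>0$, the same for all $u$ and $\ell$, such that
$$\|M^\ell_{\theta_1,\theta_2,\theta_3,\theta_4}(u)\,v\|_\infty\ge\mathfrak C_1\|v\|_\infty\qquad\text{for all }v\in\mathbb R^2\text{ and }\theta_1,\dots,\theta_4\in\Theta.$$

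**Assumption 3.4.** At least one of the following holds:

- (a) $\nabla_\theta L_n^\ell(\widehat\theta_\ell(u),u)=0$ and $\nabla_\theta L^\ell(\theta^*_\ell(u),u)=0$;
- (b) the Hessian of $L^\ell(\cdot,u)$ is negative semidefinite at some point of $\Theta$.

Case (a) is the convention of [5]. Case (b) allows maximizers on the boundary of $\Theta$. It holds, for instance, whenever $\theta_\ell^*(u)$ is an interior point, wherever $\widehat\theta_\ell(u)$ lies.

Finally, put

$$
B_n=\frac{1+\log(mn/k_n)}{\rho_0},\qquad
C_0=\frac{2(1+1/\gamma_{\min})}{\min(\sigma_{\min},\gamma_{\min})},\qquad
\mathcal C=\frac{8C_0}{\mathfrak C_1}.
$$

### 3.2 Deviation bounds

**Theorem 3.5.** *Under Assumptions 3.1 to 3.4, for every $t>0$,*

$$
\mathbb P\Big(\sup_{u_{\min}\le u\le u_{\max}}\|T(u)-T^*(u|T)\|_2^2\ge t\Big)
\le 2\exp\left(-\frac{k_n}{2d+3}\min\Big\{\frac{t}{\mathcal C^2B_n^2},\frac{t^{1/2}}{\mathcal CB_n}\Big\}\right).
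$$

The proof is in Section A.3. The number of leaves, $\sigma_n$ and $u_{\max}$ enter only through $\mathfrak C_1$. When $k_n$ grows polynomially, we recover [5, Theorem 3.5 and Corollary 3.6].

**Corollary 3.6.** *Suppose in addition that $n^{a_2}=O(k_n)$ for some $a_2>0$, and fix $\beta_0>0$. There are positive constants $\mathcal C_1,\mathcal C_2,\mathcal C_4$, independent of $n$, $K$, $t$ and $\beta$, such that (1.1) holds for all $t>0$ and $\beta\ge\beta_0$, even with $\mathcal C_3=0$, and*

$$
\mathbb E\Big[\sup_{u_{\min}\le u\le u_{\max}}\|T(u)-T^*(u|T)\|_2^2\Big]\le\mathcal C_4\frac{(\log k_n)^2}{k_n}.
$$

**Remark 3.7.** Our hypotheses are those used in the proofs of [5], or weaker ones. On three points, those proofs use something different from the printed list of assumptions.

1. The growth condition is printed as $k_n=O(n^{a_2})$, but is used as $\log k_n=a_2\log n$ in [5, Theorem A.4]. We need only the lower bound on $k_n$, and only in Corollary 3.6.
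2. The score equations of Assumption 3.4(a) are used without being listed, in the proof of [5, Corollary A.5]. If $Y$ has a regularly varying tail, Assumption 3.4 can be dropped for large $n$ (Lemma B.2).
3. Assumption 3.3 has the normalization with which [5, Assumption 3.4] is applied in that same proof. The printed matrix is $k_n/(n\mu(\mathcal T_\ell))$ times ours, so the printed condition implies ours in every leaf with $\mu(\mathcal T_\ell)\ge k_n/n$. Lemma B.1 shows that (1.1) also holds under the printed condition for arbitrary leaves, though for a degenerate reason.

The indicators $\mathbf 1_{Y>u}$ and $\mathbf 1_{Y\ge u}$ are used interchangeably in [5]. Our proof works with either.

## 4 Conclusion

The deviation bound for GP regression trees follows from the monotonicity of the score and a reflection argument. The probabilistic part of the proof, Proposition A.2 and Lemma A.3, uses only Assumptions 3.1 and 3.2, and holds for all boxes and all thresholds above $u_{\min}$ at once. The curvature condition inherited from [5] is restrictive, since it is imposed on all of $\Theta$ and on every leaf. It is used only in the last, deterministic step, so an attempt to weaken it could reuse the rest unchanged.

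## A Proofs

For an integrable function $f$ of $(y,\mathbf x)$, write

$$\nu_n(f)=\frac1{k_n}\sum_{i=1}^n\big(f(Y_i,\mathbf X_i)-\mathbb Ef(Y,\mathbf X)\big).$$

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of everything else.

### A.1 Concentration inequalities

A *half-line* is a set $(s,\infty)$ or $[s,\infty)$, or $\mathbb R$, or $\emptyset$. An *orthant* of $\mathbb R^p$ is a product of $p$ half-lines.

**Lemma A.1.** *Fix $v_1,\dots,v_n\in\mathbb R^p$ and $a_1,\dots,a_n\in\mathbb R$. With $Q$ ranging over the orthants,*

$$\mathbb E\cosh\Big(\max_Q\Big|\sum_{i=1}^n\varepsilon_ia_i\mathbf 1_{v_i\in Q}\Big|\Big)\le2^p\prod_{i=1}^n\cosh a_i .$$

*Proof.* Let $\mathcal Q_j$ be the set of orthants whose last $p-j$ factors equal $\mathbb R$, and let $R_j$ be the maximum restricted to $\mathcal Q_j$. We claim that, for $1\le j\le p$ and $t>0$,

$$\mathbb P(R_j\ge t)\le2\,\mathbb P(R_{j-1}\ge t).\tag{A.1}$$

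Number the points so that their $j$th coordinates are nonincreasing. Consider the vectors

$$S_r=\Big(\sum_{i\le r}\varepsilon_ia_i\mathbf 1_{v_i\in Q}\Big)_{Q\in\mathcal Q_{j-1}},\qquad 0\le r\le n,$$

with the supremum norm. Then $R_{j-1}=\|S_n\|$. A half-line in the $j$th coordinate selects an initial segment of the indices, so $R_j\le\max_r\|S_r\|$.

Let $\tau$ be the first $r$ with $\|S_r\|\ge t$, if there is one. The event $\{\tau=r\}$ depends only on $\varepsilon_1,\dots,\varepsilon_r$. Reversing the later signs shows that, given this event, $S_n$ and $2S_r-S_n$ have the same law. Their average is $S_r$, so at least one of them has norm at least $t$. Thus $\mathbb P(\tau=r)\le2\,\mathbb P(\tau=r,\ \|S_n\|\ge t)$, and summing over $r$ gives (A.1).

Since $\mathbb E\cosh R_j=1+\int_0^\infty\mathbb P(R_j\ge t)\sinh t\,\mathrm dt$, we obtain $\mathbb E\cosh R_p\le2^p\,\mathbb E\cosh R_0$. Finally, $R_0=|\sum_i\varepsilon_ia_i|$, so $\mathbb E\cosh R_0=\prod_i\cosh a_i$. ∎

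For a weight function $W(y)$, define

$$D(W)=\sup_{I,A}\big|\nu_n\big(W(y)\mathbf 1_{y\in I}\mathbf 1_{\mathbf x\in A}\big)\big|,$$

where $I$ ranges over the half-lines and $A$ over the boxes. By dominated convergence, rational or infinite endpoints suffice, so $D(W)$ is measurable.

**Proposition A.2.** *Under Assumptions 3.1 and 3.2, let $W$ be measurable with $0\le W(y)\le\Phi(y)\mathbf 1_{y\ge u_{\min}}$. Then, for all $x>0$,*

$$\mathbb P\big(D(W)\ge4B_nx\big)\le2^{2d+2}\exp\big(-k_n\min\{x^2,x\}\big).$$

*Proof.* Fix $0<s\le1$. Let $\xi_i$ be the family $(W(Y_i)\mathbf 1_{Y_i\in I}\mathbf 1_{\mathbf X_i\in A})_{I,A}$, with the supremum norm, and let $\xi_i'$ be built in the same way from an independent sample. Jensen's inequality and the symmetry of $\xi_i-\xi_i'$ give the first inequality below, and convexity gives the second:

$$
\mathbb E\cosh\frac{sk_nD(W)}{2B_n}
\le\mathbb E\cosh\Big(\frac s{2B_n}\Big\|\sum_i\varepsilon_i(\xi_i-\xi'_i)\Big\|\Big)
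\le\mathbb E\cosh\Big(\frac s{B_n}\Big\|\sum_i\varepsilon_i\xi_i\Big\|\Big).
$$

The condition $(Y_i,\mathbf X_i)\in I\times A$ says that $(Y_i,\mathbf X_i,-\mathbf X_i)$ lies in a certain orthant of $\mathbb R^{2d+1}$. Applying Lemma A.1 conditionally on the sample, and then using independence, we get

$$
\mathbb E\cosh\frac{sk_nD(W)}{2B_n}\le2^{2d+1}\Big(\mathbb E\cosh\frac{sW(Y)}{B_n}\Big)^n.\tag{A.2}
$$

Since $\rho_0B_n=1+\log(mn/k_n)\ge1$, Jensen's inequality yields

$$\mathbb E\big[e^{\Phi(Y)/B_n}\mid Y\ge u_{\min}\big]\le(mn/k_n)^{1/(\rho_0B_n)}\le e.$$

For $a\ge0$, we have $\cosh(sa)-1\le s^2(\cosh a-1)\le s^2(e^a-1)/2$. As $W$ vanishes below $u_{\min}$, it follows that

$$\mathbb E\cosh\frac{sW(Y)}{B_n}\le1+\frac{k_n}n\,s^2\,\frac{e-1}2\le e^{s^2k_n/n}.$$

By (A.2) and Markov's inequality, $\mathbb P(D(W)\ge4B_nx)\le2^{2d+2}e^{k_n(s^2-2sx)}$. Take $s=\min\{x,1\}$. ∎

### A.2 Deviation of the score

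Only two weights are needed:

$$W_0(y)=\mathbf 1_{y\ge u_{\min}},\qquad W_1(y)=\log(1+wy_+)\mathbf 1_{y\ge u_{\min}}.$$

Both satisfy the condition of Proposition A.2. Set $D_n=\max\{D(W_0),D(W_1)\}$.

**Lemma A.3.** *Under Assumptions 3.1 and 3.2, for every $\theta\in\Theta$, every $u\ge u_{\min}$ and every box $\mathcal T_\ell$,*

$$\|\nabla_\theta L_n^\ell(\theta,u)-\nabla_\theta L^\ell(\theta,u)\|_\infty\le C_0D_n .$$

*Proof.* Let $r:\mathbb R\to[0,1]$ be nondecreasing. Then $r(y)=\int_0^1\mathbf 1_{r(y)>s}\,\mathrm ds$, and each set $\{r>s\}$ is a half-line. By Fubini's theorem,

$$\big|\nu_n\big(W_j(y)\,r(y)\mathbf 1_{\mathbf x\in\mathcal T_\ell}\big)\big|\le D_n,\qquad j=0,1.\tag{A.3}$$

Put $b=\gamma/\sigma\le w$ and $z=y-u\le y$. Define three functions, equal to $0$ for $y\le u$, and given for $y>u$ by

$$r_1(y)=1,\qquad r_2(y)=\frac{bz}{1+bz},\qquad r_3(y)=\frac{\log(1+bz)}{\log(1+wy)}.$$

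All three take values in $[0,1]$, and the first two are clearly nondecreasing. So is the third. Indeed, for $y>u$,

$$
(\log r_3)'(y)=\frac1{G(b,z)}-\frac1{G(w,y)}\ge0,
$$

because

$$G(b,z)=\frac{(1+bz)\log(1+bz)}b=\int_0^z\big(1+\log(1+bs)\big)\,\mathrm ds$$

is increasing in both arguments.

By (2.1), the two components of $\nabla_\theta\phi(y-u,\theta)\mathbf 1_{y>u}$ are

$$
-\frac1\sigma W_0r_1+\frac{1+\gamma}{\gamma\sigma}W_0r_2
\qquad\text{and}\qquad
\frac1{\gamma^2}W_1r_3-\frac{1+\gamma}{\gamma^2}W_0r_2 .
$$

In each, the absolute values of the coefficients add up to at most $C_0$. Now apply (A.3). ∎

### A.3 Proof of Theorem 3.5

Fix $u$ and a leaf, and omit them from the notation. Let $\delta=\widehat\theta-\theta^*$ and $\Delta=\nabla L_n(\widehat\theta)-\nabla L(\widehat\theta)$. We first show that

$$\mathfrak C_1\|\delta\|_\infty\le2\|\Delta\|_\infty.\tag{A.4}$$

In case (a) of Assumption 3.4, apply the mean value theorem to each component of $\nabla L$. It gives $\theta',\theta''\in\Theta$ such that
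$$-\Delta=\nabla L(\widehat\theta)-\nabla L(\theta^*)=M_{\theta',\theta',\theta'',\theta''}\,\delta,$$
and Assumption 3.3 yields (A.4).

In case (b), Assumption 3.3 applied to eigenvectors shows that the Hessian of $L$ has no eigenvalue in $(-\mathfrak C_1,\mathfrak C_1)$. The eigenvalues are continuous on the connected set $\Theta$ and nonpositive at one point, so they are at most $-\mathfrak C_1$ everywhere. Maximality over the convex set $\Theta$ gives $\langle\nabla L(\theta^*),\delta\rangle\le0\le\langle\nabla L_n(\widehat\theta),\delta\rangle$. Hence

$$\mathfrak C_1\|\delta\|_\infty^2\le\langle\nabla L(\theta^*)-\nabla L(\widehat\theta),\delta\rangle\le\langle\Delta,\delta\rangle\le2\|\Delta\|_\infty\|\delta\|_\infty,$$

which again gives (A.4).

By Lemma A.3, $\|\delta\|_\infty\le\mathcal CD_n/4$ for every $u$ and every leaf. The weights in (2.2) sum to one, so

$$\sup_{u_{\min}\le u\le u_{\max}}\|T(u)-T^*(u|T)\|_2\le\mathcal CD_n/4 .$$

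Apply Proposition A.2 to $W_0$ and $W_1$, with $x=t^{1/2}/(\mathcal CB_n)$. The probability $P$ in the theorem then satisfies

$$P\le2^{2d+3}\exp\big(-k_n\min\{x^2,x\}\big).$$

Since $P\le1$, we have $P\le P^{1/(2d+3)}$, and the theorem follows. ∎

### A.4 Proof of Corollary 3.6

As $k_n\ge2$ and $n^{a_2}=O(k_n)$, there is a constant $c$ with $B_n\le c\beta_0\log k_n$. Hence $B_n\le cK^{1/2}\beta\log k_n$. Insert this in Theorem 3.5 and use $e^{-\min\{a,a'\}}\le e^{-a}+e^{-a'}$. We obtain (1.1) with

$$\mathcal C_1=\frac1{(2d+3)c^2\mathcal C^2},\qquad\mathcal C_2=\frac1{(2d+3)c\,\mathcal C},\qquad\mathcal C_3=0.$$

Next, put $k'=k_n/(2d+3)$. Integrating the bound of Theorem 3.5 over $t$ shows that the expectation is at most

$$2\mathcal C^2B_n^2\int_0^\infty\big(e^{-k'v}+e^{-k'\sqrt v}\big)\,\mathrm dv=2\mathcal C^2B_n^2\Big(\frac1{k'}+\frac2{k'^2}\Big)\le\mathcal C_4\frac{(\log k_n)^2}{k_n}.\qquad∎$$

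## B Technical lemmas on the assumptions

The two lemmas below support Remark 3.7 and are not used in Appendix A. Differentiating (2.1) gives

$$
\begin{gathered}
\partial_\sigma^2\phi=\frac{1-(1+1/\gamma)\,q(2-q)}{\sigma^2},\qquad
\partial_\sigma\partial_\gamma\phi=\frac{q\,(\gamma-(1+\gamma)q)}{\sigma\gamma^2},\\
\partial_\gamma^2\phi=\frac{2q+(1+\gamma)q^2-2\log(1+bz)}{\gamma^3}.
\end{gathered}
\tag{B.1}
$$

As in [5], we assume here that $k_n/n\to0$ and that $\mathfrak C_1$ does not depend on $n$.

Any finite set of values of $n$ can be ignored when proving (1.1). Indeed, its left-hand side vanishes for $t>(\operatorname{diam}\Theta)^2$, and for smaller $t$ its last term exceeds $1$ once $\mathcal C_3$ is large enough. In particular, the conditions $u_{\min}\ge0$ and $k_n\ge2$, which hold for large $n$ in the setting of [5], cost nothing.

**Lemma B.1.** *Suppose that Assumption 3.3 is imposed on the matrices $\frac{k_n}{n\mu(\mathcal T_\ell)}M^\ell$, as printed in [5]. Then it can hold for only finitely many $n$. Consequently, (1.1) holds under this reading too.*

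*Proof.* The first two expressions in (B.1) are bounded in absolute value by a constant $c$ depending only on $\sigma_{\min}$ and $\gamma_{\min}$. Taking $v=(1,0)$ gives
$$\mathfrak C_1\,\mu(\mathcal T_\ell)\le c\,\mathbb P(Y\ge u,\ \mathbf X\in\mathcal T_\ell).$$
Summing over the leaves, we get $\mathfrak C_1\le ck_n/n$, which fails for large $n$. ∎

**Lemma B.2.** *Suppose that $\overline F(y)=\mathbb P(Y>y)$ is regularly varying at infinity. Then, for all $n$ beyond a deterministic $n_0$, Assumptions 3.1 to 3.3 imply Assumption 3.4(b).*

*Proof.* Consider the Hessian of $\phi(z,\cdot)$ at $\theta^\circ=(\sigma_{\min},\gamma_{\min})$, and let $z\to\infty$ in (B.1). The first diagonal entry has a negative limit, the second tends to $-\infty$, and the off-diagonal entry stays bounded. This Hessian is therefore negative definite for $z$ larger than some $z_0$. For $0\le z\le z_0$, its eigenvalues are at most some constant $c>0$.

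Since $\overline F(u)\le k_n/n$, the eigenvalues of the Hessian of $L^\ell(\cdot,u)$ at $\theta^\circ$ are thus at most

$$c\,\frac n{k_n}\,\mathbb P(u<Y\le u+z_0)\le c\Big(1-\frac{\overline F(u+z_0)}{\overline F(u)}\Big).$$

By regular variation and monotonicity, the right-hand side tends to $0$ as $u\to\infty$. Moreover $u_{\min}\to\infty$, because $k_n/n\to0$. For large $n$, the eigenvalues are therefore smaller than $\mathfrak C_1$, for every $u\ge u_{\min}$ and every leaf. By Assumption 3.3 their moduli are at least $\mathfrak C_1$, so they are negative. ∎
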